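\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}^n}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\op}[1]{[#1]_{p(\cdot)}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[Approximate identities with variable exponent]
{Radial basis kernels and approximate identities\\ in Lebesgue spaces with variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p(\cdot)$ be a bounded log-H\"older continuous exponent on $\R$. We prove that every radial integrable kernel of integral one generates an approximate identity in $\Lp$ if and only if $p_+\le np_-$ and $(p_-)'\le n(p_+)'$. The same condition characterizes Young's inequality for radial kernels. We then determine all finite measures that generate an approximate identity for every log-H\"older exponent with values in $[a,b]\subset(1,\infty)$, and all integrable kernels that do so when $a=1$. For a single non-constant exponent with $p_->1$, a measure with compact support away from the origin generates an approximate identity exactly when it is $L^p$-improving.
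\end{abstract}

\maketitle

\section{Introduction}

A \emph{radial basis function network} with kernel $\phi$ and width $\sigma$ is a finite sum $\sum_j w_j\phi((x-z_j)/\sigma)$. The simplest way to fit a target $f$ is to take $w_j$ proportional to the integral of $f$ over a small cell around $z_j$. As the cells shrink, the network becomes
\[
\phi_\sigma*f,\qquad \phi_\sigma(x)=\sigma^{-n}\phi(x/\sigma).
\]
If $\phi\in L^1$ has integral one and $1\le p<\infty$, then $\phi_\sigma*f\to f$ in $L^p$ as $\sigma\to0$. This fact underlies the density theorems of Park and Sandberg \cite{PS91,PS93}.

Izuki, Noi, Sawano and Tanaka \cite{INST} measure the error in $\Lp$, so that the loss may change with the input. They derive their version of the Park--Sandberg theorem from \cite[Lemma 2.3]{INST}, which asserts that $\phi_\sigma*f\to f$ in $\Lp$ for all such $\phi$ whenever $p_+<\infty$. In this generality the assertion is false. Their density theorem survives, provided that the networks belong to $\Lp$, because the duality argument needs only convergence in $L^1_{\rm loc}$. The lemma nevertheless raises two questions.
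\begin{itemize}
\item For which exponents is it true for all \emph{radial} kernels?
\item For which kernels is it true?
\end{itemize}
We answer both for log-H\"older continuous exponents.

The answer to the first question depends only on the dimension and on the range of the exponent. It is
\begin{equation}\label{eq:range}
\frac1{p_-}\le\frac n{p_+}\qquad\text{and}\qquad 1-\frac1{p_+}\le n\Big(1-\frac1{p_-}\Big).
\end{equation}
Recall that Young's inequality $\|\phi*f\|_{\Lp}\le C\|\phi\|_{L^1}\|f\|_{\Lp}$ holds for all $\phi$ only if $p(\cdot)$ is constant \cite[Section 3.6]{DHHR}. We show that it holds for all radial $\phi$ precisely under \eqref{eq:range}.

The answer to the second question is a quantitative form of the $L^p$-improving property, that is, of the boundedness of the convolution from $L^2$ to some $L^q$ with $q>2$. It covers all finite complex measures. If the exponent may take the value $1$, the answer for integrable kernels consists of two explicit integral conditions, one of which is a Herz space condition on the tail.

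The standard earlier results are sufficient conditions of two kinds. Either $\phi$ has an integrable radial decreasing majorant (Diening \cite{Di}, Cruz-Uribe and Fiorenza \cite{CF07}), or $\phi$ is compactly supported and belongs to $L^{(p_-)'}$ (Samko \cite{Sa}, and again \cite{CF07}). They were extended to other spaces in \cite{MMO,MMOS}, and examples showing that some restriction on the kernel is needed appear in \cite{CF07,MMO}. For more recent convolution estimates see \cite{BM,CP}. Singular measures have been treated through maximal operators \cite{FGK,GK}. For the sphere this gives the range
\[
\frac n{n-1}<p_-\le p_+<(n-1)p_-,
\]
which is smaller than \eqref{eq:range} and is empty for $n=2$. For general compactly supported measures, \cite[Corollary 2.4]{GK} requires Fourier decay of order greater than $1/2$ and restricts both $p_-$ and $p_+/p_-$. We know of no earlier condition on the kernel that is necessary and sufficient.

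The proofs use no maximal operator. For radial kernels we rely on the following estimate of Littman \cite{Li} and Strichartz \cite{St}.

\begin{theorem}\label{thm:LS}
Let $n\ge2$, and let $\omega$ be the normalized surface measure on the unit sphere. If $0\le t\le s\le1$, $s\le nt$ and $1-t\le n(1-s)$, then $f\mapsto\omega*f$ is bounded from $L^{1/s}$ to $L^{1/t}$.
\end{theorem}

The following notation is in force throughout.
\begin{itemize}
\item $B(x,r)$ is the open ball with centre $x$ and radius $r$, and $B(r)=B(0,r)$. Functions are complex-valued and Borel measurable.
\item A \emph{measure} is a finite complex Borel measure $\nu$ on $\R$, and $\|\nu\|$ is its total variation. We identify $\phi\in L^1$ with $\phi\dd x$. The dilate $\nu_\sigma$ is defined by $\nu_\sigma*f(x)=\int f(x-\sigma h)\dd\nu(h)$.
\item $\ell(t)=\log(e+1/t)$ and $1/\ell(0)=0$. Note that $\ell$ decreases, $t\ell(t)$ increases, $\ell(st)\le\ell(s)+\ell(t)$ and $t^{-1/\ell(t)}\le e$.
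\item We fix a radial $\eta\in C_{\rm c}^\infty(B(2))$ with $0\le\eta\le1$ and $\eta=1$ on $B(1)$, and we put
\[
\psi=\eta(\cdot/2)-\eta,\qquad \nu^r=(1-\eta(\cdot/r))\,\nu\quad(r>0).
\]
Thus $\nu^r$ is the part of $\nu$ outside $B(r)$, cut off smoothly.
\end{itemize}

Section \ref{s2} contains the auxiliary facts. The results are stated and proved in Section \ref{s3}.

\section{Preliminaries}\label{s2}

Section \ref{s21} fixes the classes of exponents and reduces convergence to boundedness. Section \ref{s22} concerns duality, and Section \ref{s23} concerns constant exponents.

\subsection{Exponents and admissible measures}\label{s21}

For a measurable $p:\R\to[1,\infty)$, let $p_-$ and $p_+$ be its essential infimum and supremum. We always assume $p_+<\infty$, and we always write
\[
u=1/p.
\]
The space $\Lp$ has the norm $\|f\|_{\Lp}=\inf\{\lambda>0:\int|f/\lambda|^{p(x)}\dd x\le1\}$. We use the following facts from \cite[Chapter 2]{CF}. It is a Banach space in which $C_{\rm c}(\R)$ is dense, and Fatou's lemma and Minkowski's integral inequality hold for its norm. The inclusions $L^1\cap L^\infty\subset\Lp\subset L^1+L^\infty$ are continuous. If $f$ vanishes outside $E$ and $p_1\le p_2$ on $E$, then
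\begin{equation}\label{eq:emb}
\|f\|_{L^{p_1(\cdot)}}\le(1+|E|)\|f\|_{L^{p_2(\cdot)}}.
\end{equation}

\begin{definition}
Let $1\le a\le b<\infty$. The class $\PP(a,b)$ consists of all $p:\R\to[a,b]$ for which there are $H\ge1$ and $u_\infty$ such that
\begin{equation}\label{eq:LH}
|u(x)-u(y)|\le\frac H{\ell(|x-y|)},\qquad |u(x)-u_\infty|\le\frac H{\log(e+|x|)}\qquad(x,y\in\R).
\end{equation}
\end{definition}

Convolution with a measure $\nu$ is bounded on $L^1+L^\infty$, so $\nu*f$ is defined almost everywhere for $f\in\Lp$. By Fatou's lemma, $\|\nu*f\|_{\Lp}\in[0,\infty]$ is lower semicontinuous in $f\in\Lp$, and also in $\nu$ for the total variation norm. We denote by $\op{\nu}\in[0,\infty]$ the norm of $f\mapsto\nu*f$ on $\Lp$. By lower semicontinuity it can be computed on any dense subspace.

\begin{definition}
A measure $\mu$ is \emph{admissible for $p(\cdot)$} if
\[
\lim_{\sigma\to0}\|\mu_\sigma*f-\mu(\R)f\|_{\Lp}=0\qquad\text{for all }f\in\Lp.
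\]
\end{definition}

For $\mu(\R)=1$ this says that $\{\mu_\sigma\}$ is an approximate identity. Only small $\sigma$ matter, and $\op{\mu_\sigma}$ may be infinite for other values of $\sigma$.

\begin{lemma}\label{lem:BS}
A measure $\mu$ is admissible for $p(\cdot)$ if and only if $\limsup_{\sigma\to0}\op{\mu_\sigma}<\infty$.
\end{lemma}

\begin{proof}
If $\mu$ is admissible, the closed absolutely convex sets
\[
\{f:\|\mu_\sigma*f\|_{\Lp}\le k\text{ for all }\sigma\le1/k\},\qquad k\in\mathbb N,
\]
cover $\Lp$. By Baire's theorem one of them contains a ball about $0$. Conversely, for $f\in C_{\rm c}(\R)$ we have $\mu_\sigma*f\to\mu(\R)f$ in $L^1\cap L^\infty$, and a uniform bound extends the convergence to all of $\Lp$.
\end{proof}

\subsection{Duality}\label{s22}

We write
\[
\langle\nu*f,g\rangle=\iint f(y)g(x)\dd x\dd\nu(h),\qquad y=x-h.
\]
We call $(f,g)$ a \emph{test pair} if $f$ and $g$ are compactly supported and
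\[
|f|\le F^{u},\qquad|g|\le G^{1-u}
\]
for some bounded $F,G\ge0$ with $\int F\le1$ and $\int G\le1$. Here $0^0=1$. We have
\begin{equation}\label{eq:dual}
\op\nu\le\sup\{|\langle\nu*f,g\rangle|:(f,g)\text{ is a test pair}\}.
\end{equation}
Indeed, let $f\in C_{\rm c}(\R)$ have norm at most $1$, and suppose $v=\chi_{B(R)}\cdot(\nu*f)\ne0$. Take $F=|f|^p$, $G=(|v|/\|v\|_{\Lp})^p$ and $g=\overline{\operatorname{sgn}v}\,G^{1-u}$. The pairing then equals $\|v\|_{\Lp}$, and we let $R\to\infty$.

The next lemma is a form of the usual way of exploiting the decay condition in \eqref{eq:LH}; compare \cite[Chapter 4]{DHHR}. Put $w(x)=(e+|x|)^{-n-1}$.

\begin{lemma}\label{lem:small}
Let $p(\cdot)\in\PP(a,b)$ and $K\ge1$. There is $C$ such that
\[
\alpha^{u(y)}\beta^{1-u(x)}\le C\big(\alpha+\beta+w(x)+w(y)\big)
\]
for all $x,y\in\R$ and all $\alpha,\beta\ge0$ with $\min\{\alpha,\beta\}\le K$.
\end{lemma}

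\begin{proof}
For $0\le\xi\le K+1$ we have $|\log(\xi+w(z))|\le C\log(e+|z|)$. Hence $(\xi+w(z))^{u(z)-u_\infty}$ lies between two positive constants. If $\alpha\le K$, two applications of this fact give
\[
\alpha^{u(y)}\le C(\alpha+w(y))^{u_\infty}\le C'(\alpha+w(y)+w(x))^{u(x)}.
\]
The inequality $\xi^\theta\beta^{1-\theta}\le\xi+\beta$ for $0\le\theta\le1$ finishes this case. If $\beta\le K$, exchange $x$ with $y$ and $u$ with $1-u$.
\end{proof}

\subsection{$L^p$-improving measures}\label{s23}

For $0\le t\le s\le1$, let $N(\nu;s,t)\in[0,\infty]$ be the norm of $f\mapsto\nu*f$ from $L^{1/s}$ to $L^{1/t}$. A change of variables gives
\begin{equation}\label{eq:scale}
N(\nu_\sigma;s,t)=\sigma^{-n(s-t)}N(\nu;s,t),\qquad(\nu_\sigma)^r=(\nu^{r/\sigma})_\sigma.
\end{equation}

\begin{definition}
For $0\le d\le1/2$ put $I(\nu,d)=N(\nu;\frac12,\frac12-d)$. The measure $\nu$ is \emph{$L^p$-improving} if $I(\nu,d)<\infty$ for some $d>0$.
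\end{definition}

The following two lemmas are standard.

\begin{lemma}\label{lem:RT}
Let $0\le t_0<s_0\le1$ and $0<\kappa\le t<s\le1-\kappa$. If $\theta=(s-t)/(s_0-t_0)\le\kappa$, then
\[
N(\nu;s,t)\le\|\nu\|^{1-\theta}N(\nu;s_0,t_0)^\theta.
\]
In particular,
\begin{equation}\label{eq:RT}
I(\nu,d)\le\|\nu\|^{1-\theta}N(\nu;s_0,t_0)^\theta\qquad\text{if }0<\theta=\frac d{s_0-t_0}\le\frac14.
\end{equation}
Moreover, $I(\nu,d')\le\|\nu\|+I(\nu,d)$ for $d'\le d$.
\end{lemma}

\begin{proof}
We have $(s,t)=\theta(s_0,t_0)+(1-\theta)(v,v)$ with $v=(s-\theta s_0)/(1-\theta)\in[0,1]$, and $N(\nu;v,v)\le\|\nu\|$. Apply the Riesz--Thorin theorem. For the last assertion interpolate between $I(\nu,0)$ and $I(\nu,d)$.
\end{proof}

\begin{lemma}\label{lem:cut}
For $\zeta\in C_{\rm c}^\infty(\R)$ there is $C$, independent of $\nu,r,s,t$, such that
\[
\op{\zeta(\cdot/r)\nu}\le C\op\nu,\qquad N(\zeta(\cdot/r)\nu;s,t)\le CN(\nu;s,t).
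\]
\end{lemma}

\begin{proof}
Let $e_\xi(x)=e^{i\xi\cdot x}$. Since $(e_\xi\nu)*f=e_\xi\cdot(\nu*(e_{-\xi}f))$, the measures $e_\xi\nu$ and $\nu$ have the same operator norms. By Fourier inversion, $\zeta(\cdot/r)=\int k(\xi)e_{\xi/r}\dd\xi$ with a fixed $k\in L^1$. Apply Minkowski's inequality.
\end{proof}

The last lemma extracts constant exponent estimates from a bound on $\Lp$.

\begin{lemma}\label{lem:loc}
Let $0<t\le s\le1$, $\delta>0$, $m\ge1$ and $y\in\R$. Let $\nu$ be supported in a compact set $E\subset\overline{B(m\delta)}$.
\begin{enumerate}
\item[{\rm(I)}] We have $N(\nu;s,t)\le C(n,m)\sup\|\nu*f\|_{L^{1/t}}$, where $f$ runs over the bounded functions that vanish outside $B(y,\delta)$ and satisfy $\|f\|_{L^{1/s}}\le1$.
\item[{\rm(II)}] If $m\delta\le4$, $u\ge s$ on $B(y,\delta)$ and $u\le t$ on $B(y,\delta)+E$, then $N(\nu;s,t)\le C(n,m)\op\nu$.
\end{enumerate}
\end{lemma}

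\begin{proof}
Let $S$ be the supremum in (I), and tile $\R$ by cubes $Q$ of diameter $\delta$. For bounded compactly supported $f$, translation invariance gives $\|\nu*(f\chi_Q)\|_{L^{1/t}}\le S\|f\chi_Q\|_{L^{1/s}}$. The sets $Q+E$ have overlap at most $C(n,m)$, and $1/s\le1/t$. Therefore
\[
\|\nu*f\|_{L^{1/t}}\le CS\Big(\sum_Q\|f\chi_Q\|_{L^{1/s}}^{1/t}\Big)^t\le CS\|f\|_{L^{1/s}}.
\]
This proves (I). Under the hypotheses of (II), two applications of \eqref{eq:emb} give $S\le(1+|B(8)|)^2\op\nu$.
\end{proof}

\section{Main results}\label{s3}

Section \ref{s31} treats radial kernels and contains the main estimate. Section \ref{s32} characterizes the measures admissible for a whole class of exponents, and Section \ref{s33} considers one exponent at a time. Section \ref{s34} deals with exponents that may take the value $1$. When $a<b$ are given, we write
\[
D=\frac1a-\frac1b.
\]

\subsection{Radial kernels}\label{s31}

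For $n=1$, radial means even, and $\omega=(\delta_1+\delta_{-1})/2$.

\begin{theorem}\label{thm:radial}
Let $1\le a\le b<\infty$ and $p(\cdot)\in\PP(a,b)$. The following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] Every radial $\phi\in L^1$ is admissible for $p(\cdot)$.
\item[{\rm(ii)}] There is $C$ such that $\|\phi*f\|_{\Lp}\le C\|\phi\|_{L^1}\|f\|_{\Lp}$ for all radial $\phi\in L^1$ and all $f\in\Lp$.
\item[{\rm(iii)}] $\sup_{\sigma>0}\op{\omega_\sigma}<\infty$.
\item[{\rm(iv)}] The inequalities \eqref{eq:range} hold.
\end{enumerate}
\end{theorem}

The implication from (iv) to (iii) rests on two lemmas, which apply to all measures. The idea of the first is to cut the measure at a radius that depends on the height of the function. Below that radius the exponent is essentially constant. Above it, we use a little more improvement than the oscillation of the exponent requires, and the surplus makes the pieces summable.

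\begin{lemma}\label{lem:main}
Let $1<a<b<\infty$ and $p(\cdot)\in\PP(a,b)$. Put $\kappa=\frac12\min\{1/b,1-1/a\}$ and $\gamma=3/\kappa$. Let $m\in\mathbb N$ satisfy $\gamma2^{-m}\le1/2$, and let $r_l>0$ $(l\ge m)$ satisfy $r_{l+1}\le r_l/2$ and
\begin{equation}\label{eq:osc}
|u(x)-u(y)|\le2^{-l}\qquad\text{whenever }|x-y|\le2r_l.
\end{equation}
Then there is $C$ such that, for every measure $\nu$,
\[
\op\nu\le C\Big(\|\nu\|+N\big(\nu^{r_m};\tfrac1a,\tfrac1b\big)+\sup_{l\ge m}I\big(\nu^{r_{l+1}}-\nu^{r_l},\gamma2^{-l}\big)\Big).
\]
\end{lemma}

\begin{proof}
We may assume that the expression in parentheses equals $1$. Note that $2\kappa\le u\le1-2\kappa$ and $2^{-m}\le\kappa/6$. By \eqref{eq:dual} it suffices to bound $\langle\nu*f,g\rangle$ for a test pair $(f,g)$.

\emph{Step 1: small values and large distances.} Let $K=\exp(2^m)$. By Lemma \ref{lem:small}, the points with $F(y)<K$ or $G(x)<K$ contribute at most $C$. We may therefore assume that
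\[
f=\sum_{j\ge m}f_j,\qquad g=\sum_{k\ge m}g_k,\qquad f_j=f\chi_{Y_j},\qquad g_k=g\chi_{X_k},
\]
where
\[
Y_j=\{\exp(2^j)\le F<\exp(2^{j+1})\},\qquad X_k=\{\exp(2^k)\le G<\exp(2^{k+1})\}.
\]
The sums are finite. Now $|f|^a\le F$ and $|g|^{b'}\le G$, so $|\langle\nu^{r_m}*f,g\rangle|\le1$. It remains to consider $\nu-\nu^{r_m}$. For this measure only points with $|x-y|\le2r_m$ occur, and there $|u(x)-u(y)|\le\kappa$.

\emph{Step 2: the terms with $|j-k|\ge2$.} Let $y\in Y_j$, $x\in X_k$ and $|x-y|\le2r_m$. If $k\le j-2$, then $G(x)\le F(y)^{1/2}$, and
\[
|f(y)g(x)|\le F(y)^{u(y)+(1-u(x))/2}\le F(y),
\]
because $u(y)-u(x)\le\kappa\le(1-u(x))/2$. If $j\le k-2$, then in the same way
\[
|f(y)g(x)|\le G(x)^{u(y)/2+1-u(x)}\le G(x).
\]
The sets $X_k\times Y_j$ are disjoint, so all these terms together contribute at most $2$.

\emph{Step 3: the terms with $|j-k|\le1$.} Fix such $j,k$ and write
\[
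\nu-\nu^{r_m}=(\nu-\nu^{r_j})+\sum_{l=m}^{j-1}\lambda_l,\qquad\lambda_l=\nu^{r_{l+1}}-\nu^{r_l}.
\]
If $y\in Y_j$ and $|x-y|\le2r_j$, then $F(y)^{u(y)}\le e^2F(y)^{u(x)}$ by \eqref{eq:osc}. Hence $|f(y)g(x)|\le e^2(F(y)+G(x))$, and
\begin{equation}\label{eq:near}
|\langle(\nu-\nu^{r_j})*f_j,g_k\rangle|\le e^2\Big(\int_{Y_j}F+\int_{X_k}G\Big).
\end{equation}

Next fix $m\le l<j$, put $\delta=2^{-l}$, and for $i\in\mathbb Z$ let
\[
U_i=\{i\delta\le u<(i+1)\delta\},\qquad V_i=U_{i-1}\cup U_i\cup U_{i+1}.
\]
The measure $\lambda_l$ is supported in $B(2r_l)$, so \eqref{eq:osc} gives
\[
\langle\lambda_l*f_j,g_k\rangle=\sum_i\langle\lambda_l*(f_j\chi_{U_i}),g_k\chi_{V_i}\rangle.
\]
Suppose $U_i\ne\emptyset$, and put $s=(i+2)\delta$ and $t=(i-1)\delta$. Then $\kappa\le t<s\le1-\kappa$ and $s-t=\kappa\gamma2^{-l}$. Since $\|\lambda_l\|\le1$, Lemma \ref{lem:RT} yields $N(\lambda_l;s,t)\le1$. On $U_i$ we have $u\le s-\delta$, so $|f_j|\le\exp(-2^{j-l})F^s$ there. On $V_i$ we have $u\ge t$, so $|g_k|\le G^{1-t}$ there. The modulus of the $i$-th term is therefore at most
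\[
\exp(-2^{j-l})\Big(\int_{Y_j\cap U_i}F\Big)^s\Big(\int_{X_k\cap V_i}G\Big)^{1-t}
\le\exp(-2^{j-l})\Big(\int_{Y_j\cap U_i}F+\int_{X_k\cap V_i}G\Big).
\]
Here we used that both integrals are at most $1$ and that $s+1-t\ge1$. Summing over $i$ and $l$ and adding \eqref{eq:near}, we obtain
\[
|\langle(\nu-\nu^{r_m})*f_j,g_k\rangle|\le C\Big(\int_{Y_j}F+\int_{X_k}G\Big).
\]
The sum of the right-hand side over $|j-k|\le1$ is at most $6C$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $1<a<b<\infty$ and $p(\cdot)\in\PP(a,b)$. There are $A,C>0$ and $\rho\in(0,1)$ with $A/\ell(\rho)\le D/4$ such that, for every measure $\nu$,
\begin{equation}\label{eq:log}
\op\nu\le C\Big(\|\nu\|+N\big(\nu^\rho;\tfrac1a,\tfrac1b\big)+\sup_{0<r\le\rho}I\big(\nu^r,A/\ell(r)\big)\Big).
\end{equation}
Furthermore, for $0<r\le\rho$ and $M\ge\|\nu\|$,
\begin{equation}\label{eq:power}
N\big(\nu^r;\tfrac1a,\tfrac1b\big)\le Mr^{-nD}\quad\text{implies}\quad I\big(\nu^r,A/\ell(r)\big)\le Me^{nA}.
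\end{equation}
\end{lemma}

\begin{proof}
Let $r_l=\frac12\exp(-H2^l)$ for $l\ge1$. Then $r_{l+1}\le r_l/2$, condition \eqref{eq:osc} holds, and $\ell(r_{l+1})\le3H2^l$. With $A=3\gamma H$ we get $\gamma2^{-l}\le A/\ell(r_{l+1})$. Choose $m$ so that $\rho=r_m$ satisfies $A/\ell(\rho)\le D/4$; then also $\gamma2^{-m}\le1/2$. Since $\nu^{r_{l+1}}-\nu^{r_l}=\eta(\cdot/r_l)\nu^{r_{l+1}}$, estimate \eqref{eq:log} follows from Lemmas \ref{lem:main}, \ref{lem:cut} and \ref{lem:RT}. Finally, under the hypothesis of \eqref{eq:power}, inequality \eqref{eq:RT} with $d=A/\ell(r)$ gives $I(\nu^r,d)\le Mr^{-nd}\le Me^{nA}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radial}]
Assume (i). By Lemma \ref{lem:BS}, the closed absolutely convex sets $\{\phi:\op{\phi_{1/k}}\le k\}$, $k\in\mathbb N$, cover the Banach space of radial integrable functions. Baire's theorem gives $k$ and $C$ with $\op{\phi_{1/k}}\le C\|\phi\|_{L^1}$ on this space. As $\phi\mapsto\phi_{1/k}$ is a surjective isometry of the space, (ii) follows. Conversely, (ii) implies (i) by Lemma \ref{lem:BS}.

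Polar coordinates and Minkowski's inequality show that (iii) implies (ii). For the converse, apply (ii) to $f\in C_{\rm c}(\R)$ and the $L^1$-normalized characteristic function of $\{\sigma<|x|<\sigma+\varepsilon\}$. Then let $\varepsilon\to0$ and use Fatou's lemma.

Assume (iv). If $p(\cdot)$ is constant, (iii) is clear. Otherwise we take $a=p_-$ and $b=p_+$, and \eqref{eq:range} forces $n\ge2$ and $a>1$. We have $(\omega_\sigma)^r=c\,\omega_\sigma$ with $0\le c\le1$, and $c=0$ if $\sigma\le r$. Theorem \ref{thm:LS} and \eqref{eq:scale} give $M\ge1$ such that
\[
N\big((\omega_\sigma)^r;\tfrac1a,\tfrac1b\big)\le Mr^{-nD}\qquad\text{for all }\sigma,r>0.
\]
Hence (iii) follows from Lemma \ref{lem:log}.

Finally, assume (iii). We use the classical examples that show the sharpness of Theorem \ref{thm:LS}. Fix $x_0\ne y_0$, let $\sigma=|x_0-y_0|$ and $0<\delta<\sigma$, and put
\[
s=\inf_{B(y_0,\delta)}u,\qquad t=\sup_{B(x_0,\delta)}u.
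\]
For $|E|\le1$ we have $\|\chi_E\|_{\Lp}\le|E|^s$ if $E\subset B(y_0,\delta)$, and $\|\chi_E\|_{\Lp}\ge|E|^t$ if $E\subset B(x_0,\delta)$. Let $\varepsilon>0$ be small. The constants below do not depend on it.

If $f=\chi_{B(y_0,\varepsilon)}$, then $\omega_\sigma*f\ge c\varepsilon^{n-1}$ on the set
\[
\{x\in B(x_0,\delta):||x-y_0|-\sigma|<\varepsilon/2\},
\]
whose measure is comparable to $\varepsilon$. Thus $\varepsilon^{n-1+t}\le C\varepsilon^{ns}$. If $f$ is the characteristic function of $\{y\in B(y_0,\delta):||y-x_0|-\sigma|<\varepsilon\}$, then $\omega_\sigma*f\ge c$ on $B(x_0,\varepsilon)$. Thus $\varepsilon^{nt}\le C\varepsilon^s$. Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain
\[
1-u(x_0)\le n(1-u(y_0)),\qquad u(y_0)\le nu(x_0).
\]
Since $x_0\neq y_0$ are arbitrary, (iv) follows.
\end{proof}

\subsection{General kernels}\label{s32}

We now drop the symmetry. No assumption is made on the sign, the support or the absolute continuity of the measure.

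\begin{theorem}\label{thm:general}
Let $1<a<b<\infty$. A measure $\mu$ is admissible for every $p(\cdot)\in\PP(a,b)$ if and only if
\begin{equation}\label{eq:L}
\limsup_{r\to0}I\big(\mu^r,A/\ell(r)\big)<\infty\qquad\text{for every }A>0
\end{equation}
and
\begin{equation}\label{eq:T}
\limsup_{R\to\infty}R^{nD}N\big(\mu^R;\tfrac1a,\tfrac1b\big)<\infty.
\end{equation}
\end{theorem}

We isolate the necessity of \eqref{eq:T}, since it will also be used with $a=1$.

\begin{lemma}\label{lem:tail}
Let $1\le a<b<\infty$. If $\mu$ is admissible for every $p(\cdot)\in\PP(a,b)$, then \eqref{eq:T} holds.
\end{lemma}

\begin{proof}
Take a smooth $p(\cdot)\in\PP(a,b)$ with $p=a$ on $B(1/4)$ and $p=b$ outside $B(3/4)$. The function $\psi$ is supported in $\{1\le|x|\le4\}$. Lemma \ref{lem:loc}(II) with $y=0$ and $\delta=1/4$, together with Lemmas \ref{lem:cut} and \ref{lem:BS}, shows that $N(\psi\mu_\sigma;\frac1a,\frac1b)\le C$ for small $\sigma$. By \eqref{eq:scale},
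\[
N\big(\psi(\cdot/R)\mu;\tfrac1a,\tfrac1b\big)\le CR^{-nD}
\]
for large $R$. Since $\mu^R=\sum_{k\ge0}\psi(\cdot/(2^kR))\mu$ in total variation, \eqref{eq:T} follows by summation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Sufficiency.} Let $p(\cdot)\in\PP(a,b)$, and take $A$ and $\rho$ from Lemma \ref{lem:log}. By \eqref{eq:T} and \eqref{eq:scale} there are $R_0\ge1$ and $M\ge\|\mu\|$ such that
\[
N\big((\mu_\sigma)^r;\tfrac1a,\tfrac1b\big)\le Mr^{-nD}\qquad\text{whenever }r\ge\sigma R_0.
\]
Let $\sigma\le\min\{1/2,\rho/R_0\}$, and consider \eqref{eq:log} with $\nu=\mu_\sigma$. The last estimate bounds the second term. By \eqref{eq:power}, it also bounds the part of the supremum where $r\ge\sigma R_0$.

Let $r<\sigma R_0$ and $d=A/\ell(r)$. Then $\sigma^{-nd}\le(R_0/r)^{nd}\le R_0^ne^{nA}$. Also $\mu^{r/\sigma}=(1-\eta(\sigma\cdot/r))\mu^r$, because $\sigma\le1/2$. By \eqref{eq:scale} and Lemma \ref{lem:cut},
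\[
I((\mu_\sigma)^r,d)=\sigma^{-nd}I(\mu^{r/\sigma},d)\le CI\big(\mu^r,A/\ell(r)\big).
\]
By \eqref{eq:L} this is bounded for $r<\sigma R_0$, uniformly in small $\sigma$. So $\mu$ is admissible by Lemma \ref{lem:BS}.

\emph{Necessity.} Lemma \ref{lem:tail} gives \eqref{eq:T}. Suppose that \eqref{eq:L} fails for some $A$. We construct an exponent for which $\mu$ is not admissible.

Fix $R\ge1$ with $N(\mu^R;\frac1a,\frac1b)<\infty$. By \eqref{eq:RT}, $I(\mu^R,d)$ is bounded for $d\le D/4$. Hence $I(\mu^r-\mu^R,A/\ell(r))$ has infinite upper limit as $r\to0$. By \eqref{eq:RT} again, so does $N(\mu^r-\mu^R;\frac1a,\frac1a-4A/\ell(r))$. We can therefore choose $r_j\in(0,1/2)$ tending to $0$ such that, with $d_j=4A/\ell(r_j)$ and $t_j=1/a-d_j$,
\[
d_j\le D,\qquad N\big(\mu^{r_j}-\mu^R;\tfrac1a,t_j\big)>j.
\]
We let $r_j$ decrease so fast that $B(1)$ contains pairwise disjoint balls $B_j=B(z_j,4Rr_j)$. Put
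\[
\nu_j=(\mu^{r_j}-\mu^R)_{r_j}=\big(\eta(\cdot/(Rr_j))-\eta(\cdot/r_j^2)\big)\mu_{r_j}.
\]
This measure is supported in $\{r_j^2\le|h|\le2Rr_j\}$, and $N(\nu_j;\frac1a,t_j)>j$ by \eqref{eq:scale}. By Lemma \ref{lem:loc}(I) and duality there are bounded $f_j$ and $g_j$, vanishing outside $B(z_j,Rr_j)$ and $B(z_j,3Rr_j)$ respectively, such that
\[
\|f_j\|_{L^a}\le1,\qquad\|g_j\|_{L^{1/(1-t_j)}}\le1,\qquad|\langle\nu_j*f_j,g_j\rangle|\ge c(n)j.
\]

We separate the two supports by a random choice, a decoupling device familiar from \cite{BT}. Take a grid of half-open cubes of side $\varepsilon_j=r_j^2/(3\sqrt n)$. Colour each cube black or white, independently and with equal probabilities. Let $X$ be the union of the white cubes. Let $Y$ be the union of those black cubes whose $3^n-1$ neighbours are all black. Points of $X$ and points of $Y$ are at distance at least $\varepsilon_j$. If $|x-y|\ge r_j^2$, the cubes containing $x$ and $y$ are neither equal nor neighbours. The event $\{x\in X,\ y\in Y\}$ then has probability exactly $2^{-3^n-1}$. Only finitely many cubes are relevant, and by Fubini's theorem
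\[
\mathbb E\,\langle\nu_j*(f_j\chi_Y),g_j\chi_X\rangle=2^{-3^n-1}\langle\nu_j*f_j,g_j\rangle.
\]
For a suitable colouring, the sets $X_j=X\cap B(z_j,3Rr_j)$ and $Y_j=Y\cap B(z_j,Rr_j)$ thus satisfy
\begin{equation}\label{eq:big}
\|\chi_{X_j}\cdot(\nu_j*(f_j\chi_{Y_j}))\|_{L^{1/t_j}}\ge c'(n)j.
\end{equation}

Now define
\[
v_j(x)=d_j\max\Big\{0,1-\frac{\operatorname{dist}(x,X_j)}{\varepsilon_j}\Big\},\qquad u=\frac1a-\sup_jv_j.
\]
Each $v_j$ vanishes on $Y_j$ and outside $B_j$. Hence $u=1/a$ on $Y_j$ and outside $B(1)$, while $u=t_j$ on $X_j$. Also $1/b\le u\le1/a$. The monotonicity of $\ell(t)$ and of $t\ell(t)$ gives
\[
|v_j(x)-v_j(y)|\le d_j\min\Big\{1,\frac{|x-y|}{\varepsilon_j}\Big\}\le\frac{d_j\ell(\varepsilon_j)}{\ell(|x-y|)}\le\frac{C(n)A}{\ell(|x-y|)}.
\]
Thus $p=1/u$ belongs to $\PP(a,b)$. For this exponent, $\|f_j\chi_{Y_j}\|_{\Lp}\le1$, and \eqref{eq:big} shows that $\op{\nu_j}\ge c'(n)j$. By Lemma \ref{lem:cut}, $\op{\mu_{r_j}}\to\infty$. This contradicts Lemma \ref{lem:BS}.
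\end{proof}

\begin{remark}\label{rem:radial}
Condition \eqref{eq:L} does not involve $a$ and $b$. Let $n\ge2$. Theorems \ref{thm:radial} and \ref{thm:general}, applied with $a=(n+1)/n$ and $b=n+1$, show that every radial $\phi\in L^1$ satisfies \eqref{eq:L}. Consequently, every compactly supported radial $\phi\in L^1$ is admissible for every $p(\cdot)\in\PP(a,b)$ with $a>1$, even when \eqref{eq:range} fails.
\end{remark}

\subsection{A single exponent}\label{s33}

The exponent constructed above was adapted to the measure. Away from the origin no such adaptation is needed, since all non-constant exponents impose the same condition. Among Lipschitz exponents this remains true at the origin. Admissibility is invariant under dilation, so we normalize the support.

\begin{theorem}\label{thm:single}
Let $1<a<b<\infty$, let $p(\cdot)\in\PP(a,b)$ be non-constant, and let $\mu$ be a measure with compact support in $B(1)$.
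\begin{enumerate}
\item[{\rm(I)}] If $\mu$ is $L^p$-improving, then it is admissible for $p(\cdot)$. The converse holds if $0\notin\operatorname{supp}\mu$.
\item[{\rm(II)}] Let $p(\cdot)$ be Lipschitz continuous. Then $\mu$ is admissible for $p(\cdot)$ if and only if there is $\varepsilon\in(0,1/2]$ such that
\begin{equation}\label{eq:Lip}
\sup_{0<r\le1}I\big(\psi(\cdot/r)\mu,\varepsilon r\big)<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first observe that
\begin{equation}\label{eq:drop}
\text{for every }h\ne0\text{ there is }y\text{ with }u(y+h)<u(y).
\end{equation}
Otherwise each sequence $\{u(y+kh)\}_{k\in\mathbb Z}$ would be non-decreasing with limit $u_\infty$ at both ends, and $u$ would be constant.

(I) If $\mu$ is $L^p$-improving, then \eqref{eq:L} follows from Lemmas \ref{lem:RT} and \ref{lem:cut}. Condition \eqref{eq:T} is trivial, so Theorem \ref{thm:general} applies.

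Conversely, let $\mu$ be admissible and $0\notin\operatorname{supp}\mu$. Fix $\sigma\le1$ such that $\nu=\mu_\sigma$ has $\op\nu<\infty$, and let $h\in\operatorname{supp}\nu$. By \eqref{eq:drop} and continuity there are $y$, $\delta\in(0,1)$ and $0<t<s\le1$ such that $u\ge s$ on $B(y,\delta)$ and $u\le t$ on $B(y+h,2\delta)$. For $\zeta\in C_{\rm c}^\infty(B(h,\delta))$, Lemmas \ref{lem:loc}(II) and \ref{lem:cut} give $N(\zeta\nu;s,t)<\infty$. By \eqref{eq:RT}, $I(\zeta\nu,d)<\infty$ for all small $d$. A finite partition of unity on $\operatorname{supp}\nu$ shows that $\nu$, and hence $\mu$, is $L^p$-improving.

(II) Assume \eqref{eq:Lip}, and let $\Lambda\ge1$ be a Lipschitz constant of $u$. We apply Lemma \ref{lem:main} with $r_l=2^{-l-1}/\Lambda$, a fixed $m$, and $\nu=\mu_\sigma$, where $\sigma\le\min\{r_m,\varepsilon/(4\gamma\Lambda)\}$. Then $\nu^{r_m}=0$. With $r=r_{l+1}/\sigma$ we have
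\[
\nu^{r_{l+1}}-\nu^{r_l}=(\psi(\cdot/r)\mu)_\sigma,\qquad\gamma2^{-l}=4\gamma\Lambda\sigma r\le\varepsilon r.
\]
This measure vanishes if $r>1$. If $r\le1$, then \eqref{eq:scale} and Lemma \ref{lem:RT} give
\[
I\big(\nu^{r_{l+1}}-\nu^{r_l},\gamma2^{-l}\big)\le\sigma^{-4n\gamma\Lambda\sigma}\big(\|\mu\|+I(\psi(\cdot/r)\mu,\varepsilon r)\big)\le C.
\]
Thus $\mu$ is admissible.

For the converse, let $1\le|h|\le4$. There is a point $y$ at which $u$ is differentiable and $\nabla u(y)\cdot h=-3c<0$. Otherwise the Lipschitz function $u$ would satisfy $\nabla u\cdot h\ge0$ almost everywhere, contrary to \eqref{eq:drop}. By differentiability there is $\delta\in(0,1)$ such that, for all small $\rho>0$,
\[
u\ge u(y)-c\rho\ \text{ on }B(y,\delta\rho),\qquad u\le u(y)-2c\rho\ \text{ on }B(y+\rho h,2\delta\rho).
\]
Let $\zeta\in C_{\rm c}^\infty(B(h,\delta))$. We apply Lemma \ref{lem:loc}(II) with radius $\delta\rho$ and $m=5/\delta$, and then Lemma \ref{lem:cut} and \eqref{eq:RT}. For all small $\rho$ and all measures $\nu$ this gives
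\[
I\big(\zeta(\cdot/\rho)\nu,c\rho/4\big)\le C\big(\|\nu\|+\op\nu\big).
\]
The function $\psi$ is a finite sum of such functions $\zeta$. By the last assertion of Lemma \ref{lem:RT}, there are $c_1,\rho_1\in(0,1/2)$ and $C$, all independent of $\nu$, such that
\[
I\big(\psi(\cdot/\rho)\nu,c_1\rho\big)\le C\big(\|\nu\|+\op\nu\big)\qquad(0<\rho\le\rho_1).
\]
If $\mu$ is admissible, fix $\sigma\le\rho_1$ with $\op{\mu_\sigma}<\infty$. Taking $\nu=\mu_\sigma$ and $\rho=\sigma r$ and using \eqref{eq:scale}, we obtain \eqref{eq:Lip} with $\varepsilon=c_1\sigma$.
\end{proof}

\begin{remark}
Let $p(\cdot)$ be as in Theorem \ref{thm:single}. The measure $\omega$ is admissible for $n\ge2$. So is the Cantor--Lebesgue measure on the line, which is $L^p$-improving \cite{Ch}. Surface measure on the boundary of $[-1,1]^n$ is never admissible: the characteristic functions of $(-\varepsilon,\varepsilon)\times(-2,2)^{n-1}$ show that it is not $L^p$-improving.

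If $\mu\ge0$ and $I(\mu,d)<\infty$, then testing on $\chi_{B(2\varepsilon)}$ gives $\mu(B(z,\varepsilon))\le C\varepsilon^{nd}$. Hence, for $|z|=1/2$, the integrable kernel
\[
\phi(x)=|x-z|^{-n}(\log|x-z|)^{-2}\chi_{B(z,1/4)}(x)
\]
is not $L^p$-improving. After normalization it is a counterexample to \cite[Lemma 2.3]{INST} for all these exponents at once.
\end{remark}

\subsection{The endpoint $a=1$ and Herz spaces}\label{s34}

When the exponent may take the value $1$, the conditions involve only the size of the kernel.

\begin{theorem}\label{thm:end}
Let $1<b<\infty$. A function $\phi\in L^1$ is admissible for every $p(\cdot)\in\PP(1,b)$ if and only if the following two conditions hold.
\begin{enumerate}
\item[{\rm(i)}] For every $A>0$ there is $\varepsilon>0$ such that
\[
\int_{\R}|\phi(x)|^{1+\min\{\varepsilon,\,A/\ell(|x|)\}}\dd x<\infty.
\]
\item[{\rm(ii)}] $\displaystyle\limsup_{R\to\infty}R^{n(b-1)}\int_{|x|>R}|\phi(x)|^b\dd x<\infty$.
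\end{enumerate}
\end{theorem}

In the notation of \cite{INST}, condition (ii) says that $\phi\chi_{\{|x|>R\}}$ belongs to the Herz space $K_b^{n/b',\infty}(\R)$ for some $R$.

We need a Young inequality in which the integrability required of the kernel at $h$ depends on the oscillation of $u$ over the displacement $h$. Its proof is the classical three-factor proof of Young's inequality, carried out pointwise. For another use of that factorization with variable exponents see \cite[Theorem 3.6]{BM}.

\begin{lemma}\label{lem:Young}
Let $p(\cdot)\in\PP(1,b)$, and let $q:\R\to[1,\infty)$ be measurable with $u(y)-u(x)\le1-1/q(x-y)$ for all $x,y$. Then, for $k\in L^1$,
\[
\op k\le C\Big(1+\int_{\R}\big(|k(h)|+|k(h)|^{q(h)}\big)\dd h\Big).
\]
\end{lemma}

\begin{proof}
Take a test pair. We abbreviate $F=F(y)$, $G=G(x)$, $J=|k(x-y)|$ and $d=u(y)-u(x)$. If $F\le1$, Lemma \ref{lem:small} gives
\[
JF^{u(y)}G^{1-u(x)}\le CJ\big(F+G+w(x)+w(y)\big).
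\]
If $F>1$ and $d\le0$, the same bound holds, since $F^{u(y)}\le F^{u(x)}$. If $d>0$, put $r=1/(1-d)\in[1,q(x-y)]$. The non-negative numbers $u(x)$, $1-u(y)$ and $d$ have sum $1$, so
\begin{align*}
JF^{u(y)}G^{1-u(x)}&=(J^rF)^{u(x)}(J^rG)^{1-u(y)}(FG)^d\\
&\le\big(J+J^{q(x-y)}\big)(F+G)+FG.
\end{align*}
Integrate in $x$ and $y$, and use \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:end}]
For $A>0$ put
\[
\beta(\tau)=\min\{b-1,A/\ell(\tau)\},\qquad q(x)=1+\beta(|x|).
\]
With $Z(x)=\sigma^{-n}|\phi(x)|$ we have
\begin{equation}\label{eq:mod}
\int_{\R}|\phi_\sigma(h)|^{q(h)}\dd h=\int_{\R}|\phi(x)|\,Z(x)^{\beta(\sigma|x|)}\dd x.
\end{equation}

\emph{Necessity.} Since $N(k;1,\frac1b)=\|k\|_{L^b}$ for $k\in L^1$, Lemma \ref{lem:tail} gives (ii).

The function $1/\ell$ is increasing. It is subadditive, because $1/(t\ell(t))$ decreases, and $1/\ell(t)=1+O(1/t)$ at infinity. Hence $q(\cdot)\in\PP(1,b)$ for every $A$. Fix $\sigma\le1$ with $[\phi_\sigma]_{q(\cdot)}<\infty$. For small $\rho$, the function $f_\rho=|B(\rho)|^{-1}\chi_{B(\rho)}$ satisfies
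\[
\int f_\rho^{q(x)}\dd x\le|B(\rho)|^{-A/\ell(\rho)}\le C.
\]
As $\phi_\sigma*f_\rho\to\phi_\sigma$ almost everywhere when $\rho\to0$, Fatou's lemma gives $\phi_\sigma\in L^{q(\cdot)}$. By \eqref{eq:mod}, $|\phi(x)|^{1+\beta(\sigma|x|)}$ is integrable. Moreover, $\ell(\sigma|x|)\le\ell(\sigma)+\ell(|x|)$ implies
\[
\beta(\sigma|x|)\ge\min\Big\{b-1,\frac A{2\ell(\sigma)},\frac A{2\ell(|x|)}\Big\}.
\]
Since $\phi\in L^1$, the condition in (i) holds for $A/2$, and $A$ was arbitrary.

\emph{Sufficiency.} Let $p(\cdot)\in\PP(1,b)$, and take $A=bH$. Then
\[
1-\frac1{q(x-y)}\ge\frac{\beta(|x-y|)}b=\min\Big\{1-\frac1b,\frac H{\ell(|x-y|)}\Big\}\ge u(y)-u(x).
\]
By Lemmas \ref{lem:Young} and \ref{lem:BS}, it suffices to bound \eqref{eq:mod} uniformly for small $\sigma$. Write $\alpha=n(b-1)$. Choose $\varepsilon$ as in (i), and choose $R_0\ge1$ and $M$ such that
\[
\int_{|x|>R}|\phi|^b\le MR^{-\alpha}\qquad(R\ge R_0).
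\]
Fix $\tau_0\in(0,1)$ with $\beta(\tau_0)\le\min\{\varepsilon,(b-1)/2\}$, and let $\sigma<\tau_0/R_0$. We split the integral into three parts.

Let $|x|\le R_0$. Then $\beta(\sigma|x|)\le A/\ell(\sigma R_0)$, so $\sigma^{-n\beta(\sigma|x|)}\le R_0^\alpha e^{nA}$. Also $\beta(\sigma|x|)\le\min\{\varepsilon,A/\ell(|x|)\}$. This part is therefore bounded, by (i) and $\phi\in L^1$.

Let $|x|>\tau_0/\sigma$. Since $Z^{\beta(\sigma|x|)}\le1+Z^{b-1}$, this part is at most $\|\phi\|_{L^1}+M\tau_0^{-\alpha}$.

Let $R_0<|x|\le\tau_0/\sigma$, and put $\tau=\sigma|x|$. If $Z\le\tau^{-4n}$, then $Z^{\beta(\tau)}\le e^{4nA}$. Otherwise
\[
Z^{\beta(\tau)}\le Z^{(b-1)/2}\le\tau^{2\alpha}Z^{b-1}.
\]
We decompose into the annuli $\{R<|x|\le2R\}$, where $R=2^kR_0<1/\sigma$ and $k\ge0$. This part is then at most
\[
e^{4nA}\|\phi\|_{L^1}+\sum_R(2\sigma R)^{2\alpha}\sigma^{-\alpha}MR^{-\alpha}
=e^{4nA}\|\phi\|_{L^1}+4^\alpha M\sum_R(\sigma R)^\alpha.
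\]
The last sum is geometric and is bounded independently of $\sigma$.
\end{proof}

\begin{remark}
Conditions (i) and (ii) hold for every $b$ in each of the following cases:
\begin{itemize}
\item $\phi\in L^1$ and $|\phi(x)|\le C|x|^{-n}$;
\item $\phi$ has compact support and belongs to $L^{1+\varepsilon}$ for some $\varepsilon>0$.
\end{itemize}
The first class contains all kernels with an integrable radial decreasing majorant, and in particular the class $\mathcal{RB}$ of \cite{INST}. The second replaces the hypothesis $\phi\in L^{(p_-)'}$ of \cite{CF07,Sa} by one that does not depend on the exponent. Finally, the restriction $a>1$ in Remark \ref{rem:radial} cannot be removed. Indeed, (i) fails for a radial integrable kernel supported in $\{1\le|x|\le2\}$ that belongs to no $L^{1+\varepsilon}$.
\end{remark}

\end{document}
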